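# On the Exact Sample Thresholds for Learning to Cooperate with Socially Intelligent Populations

Claude

*Autonomous unpublished manuscript*

## Abstract

An AI that joins an established population can first watch its members play with one another. Loftin, Bandyopadhyay and Çelikok considered members who have low regret over $T$ stages of an $N$-action game and who cooperate with each other within $n$ stages. They showed that roughly $N^{2n}$ observed episodes let the AI give its partner nearly an efficient equilibrium payoff. We determine how far this can be improved in each individual game. With $e^{rn}$ episodes and $T\gg n\to\infty$, the minimax loss converges to a step function of $r$. Its jumps can occur only at finitely many explicit thresholds. Each is the largest entropy the population can generate while keeping a set of private types hidden and remaining able to cooperate in time. The same thresholds govern every Lipschitz objective. They all lie in $[2\epsilon\ln N,\,2\ln N)$, where $\epsilon$ is the population's tolerance. Thus subexponentially many episodes never improve the minimax loss, while the $N^{2n}$ bound can always be reduced by an exponential factor. The guarantee cannot be extended to the AI's own payoff, for which even $e^{o(T)}$ episodes can be insufficient.

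## 1 Introduction

In this work, we ask how much an AI can gain by observing a *socially intelligent* population before playing with one of its members. We use the model of Loftin, Bandyopadhyay and Çelikok [1]. Two agents with private types in $\Theta$ repeat an $N\times N$ game for $T$ stages. With probability $1-\delta$, a member of the population has average external regret at most $\epsilon$, whoever it faces. With the same probability, two members come within $\epsilon$ of a Pareto-optimal Nash equilibrium over their first $n$ stages ($n$ is called $\tilde T$ in [1]). Given $K$ observed episodes, Theorem 4.3 of [1] bounds the partner's average shortfall, or *altruistic regret*, by

$$2\delta+3\epsilon+\frac{N^{2(n+1)}|\Theta|\,n^2\log K}{K}.\tag{1}$$

This bound ignores the payoffs. The accompanying lower bounds use specially constructed problems whose handshakes grow with the number of types. Neither says what happens in a given game. Our question is therefore: *for a fixed game, what is the smallest loss that can be guaranteed from $K$ episodes?* We answer it on the exponential scale, with matching lower and upper bounds.

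Our main result is that $e^{rn}$ episodes are worth exactly one *hint*. The AI names a type for itself, not necessarily its true one, and the partner replies with a set containing its own type. The partner may use any set whose *concealment capacity*, an entropy computed from the payoffs, is at least $r$. There are finitely many sets, so the learning curve is a staircase.

The reason is that a population can defeat imitation only by steering play to histories the AI has not seen. This takes entropy. Generating entropy without acting on the partner's type can cost payoff, and compatibility limits that cost. If the data outlast the entropy the population can afford, the partner must disclose something. Otherwise, it can demand a password first.

Section 2 recalls the model. Section 3 defines capacity and the hint game, and gives the lower bound. Section 4 gives the matching upper bound. Section 5 evaluates the heights of the steps for altruistic regret and works out an example with $N-1$ jumps. Full proofs are in the appendices.

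## 2 Preliminaries

**Repeated bi-matrix games with private types.** Each agent has $N\ge2$ actions. A type $\theta$ in the finite set $\Theta$ has a payoff matrix $G(\theta)\in[0,1]^{N\times N}$, with rows indexed by its own action. Agents know their seat (1 or 2) and their own type, and observe all past actions. By Kuhn's theorem we pass freely between mixed and behavioral strategies.

Let $Z_t(a,b)$ count the stages up to $t$ in which agent 1 played $a$ and agent 2 played $b$. For a nonnegative matrix $z$, put

$$u_1(z;\theta)=\sum_{a,b}z_{ab}G_{ab}(\theta),\qquad u_2(z;\theta)=\sum_{a,b}z_{ab}G_{ba}(\theta).$$

We write $\Delta$ for the distributions on action pairs, $x\otimes y$ for a product distribution, and $H$ for entropy in nats.

### 2.1 Consistency

Agent 2's external regret is

$$R_2(z;\theta)=\max_{b'}\sum_{a,b}z_{ab}\big(G_{b'a}(\theta)-G_{ba}(\theta)\big),$$

and $R_1$ is defined symmetrically. These functions are subadditive, positively homogeneous and 1-Lipschitz in $\|\cdot\|_1$. An agent is *$(\delta,\epsilon,T)$-consistent* if, in either seat $i$, for every type and against every opponent, $R_i(Z_T;\theta_i)\le\epsilon T$ with probability at least $1-\delta$.

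Over $L$ stages, multiplicative weights (MW) has regret at most $\sqrt{(L/2)\ln N}+\sqrt{(L/2)\ln(1/\beta)}$ with probability at least $1-\beta$ [2, Corollary 4.2].

### 2.2 Cooperative compatibility

For a joint type $\boldsymbol\theta=(\theta_1,\theta_2)$, a *Pareto-optimal Nash equilibrium* (PONE) is an equilibrium on which no other equilibrium strictly improves for both agents. Viewed as product distributions, these form a nonempty compact set $\mathcal P(\boldsymbol\theta)\subseteq\Delta$. The acceptable outcomes form the compact set

$$A_\epsilon(\boldsymbol\theta)=\{z\in\Delta:\ \exists\sigma\in\mathcal P(\boldsymbol\theta)\text{ with }u_i(z;\theta_i)\ge u_i(\sigma;\theta_i)-\epsilon\text{ for }i=1,2\}.$$

We call such a $\sigma$ a *witness* for $z$. Two agents are *$(\delta,\epsilon,n)$-compatible* if, for every $\boldsymbol\theta\in\Theta^2$, their play satisfies $Z_n/n\in A_\epsilon(\boldsymbol\theta)$ with probability at least $1-\delta$.

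### 2.3 Socially intelligent agents

A population is a distribution $\rho$ over agents. We use the assumption under which (1) is stated.

**Assumption 2.1.** Every member of $\rho$ is $(\delta,\epsilon,T)$-consistent, and every pair of members is $(\delta,\epsilon,n)$-compatible.

The populations in our lower bound are compatible at all times from $n$ to $T$ simultaneously. They are therefore also socially intelligent classes in the sense of [1].

## 3 Learning to Cooperate

The AI takes seat 1. It observes the types and full histories of $K$ independent episodes. Each is played by two independent draws from $\rho$, under a joint type drawn from $\mu$. The AI then plays a fresh member of $\rho$ under a fresh $\boldsymbol\theta\sim\mu$, of which it sees only $\theta_1$. It knows the game, $\mu$ and the parameters, but not $\rho$.

We assume that the support of $\mu$ is a product $\Theta_1\times\Theta_2$. This covers independent types and all priors of full support.

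### 3.1 Altruistic regret and other losses

A *loss* is a function $\ell(\boldsymbol\theta,z)\in[-1,1]$ that is 1-Lipschitz in $z\in\Delta$ for $\|\cdot\|_1$. The per-stage altruistic regret of [1] is the loss

$$\tau(\boldsymbol\theta)-u_2(z;\theta_2),\qquad\text{where }\tau(\boldsymbol\theta)=\min_{\sigma\in\mathcal P(\boldsymbol\theta)}u_2(\sigma;\theta_2).$$

The minimax loss is

$$\mathcal L(n,T,K)=\inf_{\text{AI}}\ \sup_{\rho}\ \mathbb E\,\ell(\boldsymbol\theta,Z_T/T),$$

where $\rho$ ranges over populations satisfying Assumption 2.1. We fix $G,\Theta,\mu,\ell$ and $\epsilon,\delta\in(0,1)$, and take limits along sequences with

$$n\to\infty,\qquad\frac{n+\ln K}{T}\to0,\qquad\frac{\ln K}{n}\to r\in[0,\infty].\tag{2}$$

### 3.2 Concealment capacity

Given their types and the history, the agents randomize independently. The combinations of play and entropy that they can produce in at most $n$ stages, divided by $n$, are described by the compact set

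$$\mathcal E=\operatorname{conv}\Big(\{(0,0)\}\cup\{(x\otimes y,\ H(x)+H(y)):x,y\text{ mixed actions}\}\Big).$$

Call a nonnegative matrix $\zeta$ *completable* for $\boldsymbol\theta$ if $\zeta\le z$ entrywise for some $z\in A_\epsilon(\boldsymbol\theta)$.

**Definition 3.1 (Concealment capacity).** Let $\theta'\in\Theta$ and $S\subseteq\Theta$. If some $z\in\Delta$ lies in $A_\epsilon(\theta',\theta)$ for all $\theta\in S$, put $c(\theta',S)=\infty$. Otherwise put

$$c(\theta',S)=\max\{w:\ (\zeta,w)\in\mathcal E,\ \zeta\text{ is completable for }(\theta',\theta)\text{ for all }\theta\in S\}.$$

The *thresholds* are the finite values of $c(\theta',S)$ with $\theta'\in\Theta_1$ and $S\subseteq\Theta_2$.

The thresholds do not depend on $\ell$ or $\delta$, and depend on $\mu$ only through its support.

**Lemma 3.2.** Capacity does not decrease when $S$ shrinks, and is infinite when $|S|\le1$. Every threshold lies in $[2\epsilon\ln N,\,2\ln N)$.

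Call $\epsilon$ *regular* if every pair $\theta'\in\Theta_1$, $S\subseteq\Theta_2$ of infinite capacity still has infinite capacity at some smaller tolerance. Each pair excludes at most one value, so all but finitely many $\epsilon$ are regular.

### 3.3 The hint game

For $\theta'\in\Theta_1$, let $F_r(\theta')=\{S\subseteq\Theta_2:c(\theta',S)\ge r\}$. The following zero-sum game involves no population and no data.

**Definition 3.3 (Hint game).** Let $F=F_r$. Types are drawn from $\mu$ and observed privately. The AI announces any $\theta'\in\Theta_1$, and the partner replies with a set $S\in F(\theta')$. They then play $T$ stages, and the AI pays $\ell(\boldsymbol\theta,Z_T/T)$. The partner's strategy must be *admissible*, meaning that for every $(\theta',\theta_2)\in\Theta_1\times\Theta_2$:

1. $\Pr[\theta_2\notin S]\le\delta$;
2. $\Pr[R_2(Z_T;\theta_2)>\epsilon T]\le\delta$, however the AI plays after seeing $S$.

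The admissible mixed strategies form a polytope. For large $T$ it is nonempty, since the partner can reply $\{\theta_2\}$ and play MW. By the minimax theorem, the game has a value $W_T(F;\epsilon,\delta)$.

**Lemma 3.4.** There is a number $W(F)$ such that $W_{T_k}(F;\epsilon_k,\delta_k)\to W(F)$ whenever $T_k\to\infty$, $\epsilon_k\to\epsilon$ and $\delta_k\to\delta$.

### 3.4 Lower bound for socially intelligent populations

**Theorem 3.5.** Suppose that $\epsilon$ is regular and $r$ is not a threshold. Under (2),

$$\liminf\mathcal L(n,T,K)\ge W(F_r).$$

This holds even for single-agent populations whose self-play satisfies $Z_t/t\in A_\epsilon(\boldsymbol\theta)$ for all $n\le t\le T$, with probability at least $1-\delta$.

*Proof sketch.* The agents exchange an announcement and a hint. They then play a random *mask*, which depends on the partner's type only through the hint and has entropy above $\ln K$. No typical mask occurs often in the data, so a short random challenge leads to a new history. There the partner asks for a password. Members answer correctly and still have time to cooperate. The AI fails and is left playing the hint game. See Appendix A.3.

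## 4 Upper bound for socially intelligent populations

The strategy of [1] imitates for a fixed number of stages. Ours imitates until the data run out, and then asks which partner types could still reach an acceptable outcome.

**Imitation learning.** Split the data into $n$ batches of $\lfloor K/n\rfloor$ episodes. To imitate a type $\theta'\in\Theta_1$:

1. At stage $t\le n$, find the first episode of batch $t$ in which agent 1 has type $\theta'$ and the first $t-1$ stages match the current history. Copy agent 1's next action.
2. If there is no such episode, stop and set $t^*=t-1$. If this never happens, set $t^*=n$.
3. Output $S=\{\theta\in\Theta_2:Z_{t^*}/n\text{ is completable for }(\theta',\theta)\}$.

**Lemma 4.1.** Suppose that $r$ is not a threshold. Under (2), for all $(\theta',\theta_2)\in\Theta_1\times\Theta_2$ and uniformly over populations satisfying Assumption 2.1,

$$\Pr[\theta_2\in S\text{ and }S\in F_r(\theta')]\ge1-\delta-o(1).$$

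**The full strategy.** The AI follows an optimal strategy of the hint game. It makes its announcement by imitating $\theta'$, and treats the output $S$ as the partner's reply.

**Theorem 4.2.** Suppose that $r$ is not a threshold. Under (2),

$$\limsup\mathcal L(n,T,K)\le W(F_r).$$

If $r$ is below every threshold, this bound is achieved without data.

*Proof sketch.* Until it stops, imitation reproduces self-play exactly, so compatibility keeps $\theta_2$ in $S$. An early stop typically occurs at a history of probability at most about $e^{-rn}$. Such a history exhibits entropy $r$ while remaining completable for all of $S$. See Appendix B.

## 5 The learning curve

Theorems 3.5 and 4.2, together with Lemma 3.2, give our main result.

**Theorem 5.1.** Fix any game, any prior with product support, any loss and any regular $\epsilon$. Under (2), if $r$ is not a threshold, then

$$\mathcal L(n,T,K)\longrightarrow W(F_r).$$

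The limit is a nonincreasing step function of $r$, constant between consecutive thresholds. For $r<2\epsilon\ln N$ it equals the limiting zero-shot loss. It is constant from some $r<2\ln N$ onwards, including $r=\infty$.

**Heights of the steps.** For altruistic regret, the heights are given by a one-shot game, up to errors of the same order as those in (1). Let $V(a,\theta)=\max_bG_{ba}(\theta)$. Let $U(F)$ be the value of the finite game in which:

- the AI sees $\theta_1$ and announces $\theta'\in\Theta_1$;
- the partner replies with some $S\in F(\theta')$ containing $\theta_2$;
- the AI chooses one action $a$ and pays $\tau(\boldsymbol\theta)-V(a,\theta_2)$.

Some types can be told apart through their best responses, without any data. To account for this, put

$$g(S)=\max_x\min_y\max_{\theta\in S}R_2(x\otimes y;\theta),\qquad F^{\gamma}(\theta')=\{S\in F(\theta'):g(S)\le\gamma\},$$

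with $g(\emptyset)=0$. Thus $g(S)=0$ exactly when the types in $S$ share a best response to every mixed action.

**Theorem 5.2.** For altruistic regret and $F=F_r$,

$$U(F^0)\le U(F^\epsilon)\le W(F)\le\min\{U(F)+\epsilon+2\delta,\ \ U(F^0)+C\epsilon+3\delta\},$$

where $C$ depends only on $G$ and $\Theta_2$.

We always have $U(F_\infty)\le\epsilon$. Indeed, the AI can announce truthfully, choose a $z$ acceptable for all of $S$, and draw $a$ from its first marginal. So for any $r$ above the largest threshold, the limiting altruistic regret is at most $2\epsilon+2\delta$. This recovers the limiting guarantee of (1) with exponentially fewer episodes.

**An example.** Let $0<\eta\le\epsilon<1/2$. A *helper* (type 0) earns $\eta$ if the two actions match, and nothing otherwise. *Client* $j\in[N]$ earns $1-\eta$ if the other agent plays $j$, plus $\eta$ if it plays $j$ itself. Between a helper and client $j$ the unique equilibrium is $(j,j)$, which gives both their maximum payoff.

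For $2\le s\le N$, let $\lambda_s$ be the positive root of

$$\big(N-s+se^{(1-\eta)\lambda/s}\big)\big(N-s+se^{\eta\lambda/s}\big)=e^{\lambda}.\tag{3}$$

Put $\lambda_1=\infty$ and $\lambda_{N+1}=0$.

**Theorem 5.3.**

(a) Let the AI be the helper and the partner a uniformly random client. The thresholds are $\epsilon\lambda_N<\dots<\epsilon\lambda_2$. For $1\le s\le N$ and $\epsilon\lambda_{s+1}<r<\epsilon\lambda_s$, the limiting minimax altruistic regret lies between $(1-\eta)(1-1/s)$ and $(1-\eta)(1-1/s)+\epsilon+2\delta$.

(b) Swap the seats, and let the loss be the AI's own shortfall $1-u_1(z;\theta_1)$. If $n\to\infty$ and $n+\ln K=o(T)$, then $\liminf\mathcal L(n,T,K)\ge(1-\eta)(1-1/N)$.

In (a), all $N-1$ thresholds are true jumps once $\epsilon+2\delta<(1-\eta)/(N(N-1))$. For $N=2$ and small $\epsilon,\delta$, the regret falls from about $1/2$ to about $0$ at $K=16^{(\epsilon+o(1))n}$. The bound (1) asks for more than $4^n$ episodes.

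In (b), a member of the hard population in the AI's seat earns at least $1-\epsilon$ with probability $1-\delta$. So the $T$-independent sample bound of [1] relies on measuring the partner's payoff.

## 6 Related Work

The closest work is [1], whose arXiv numbering we use. We take from it the model, the idea of imitating briefly and then relying on consistency, and the handshake with an MW fallback. Compatibility as a criterion goes back to Powers and Shoham [3], and secret handshakes to Robson [4]. Loftin and Oliehoek [5] prove impossibility results for cooperation with adaptive partners. Rajaraman et al. [6] identify unseen states as the obstacle to imitation, and our copying argument is close to their analysis of stochastic experts. To our knowledge, concealment capacity, the equivalence between data and a hint, and the resulting game-by-game characterization are new.

Concealing a type through type-independent play is the theme of Aumann and Maschler [7]. Trade-offs between entropy and payoff appear in repeated games with limited randomness [8, 9]. Equation (3) is an instance of Shannon's formula for symbols of unequal cost [10]. The proof of Lemma 3.4 uses the extremal aiming method of Krasovskii and Subbotin [11]. Related ideas appear in weak approachability [12] and in differential games with asymmetric information [13].

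Finally, several papers study what can be learned by playing against a no-regret learner. Brown, Schneider and Vodrahalli [14] simulate best-response queries at exponential cost, an idea we use in Theorem 5.2. Okumura [15] extracts private types from no-regret play, while Zhang, Ma and Mazumdar [16] show that steering a learner with unknown payoffs can be impossible. The passage from a fixed-horizon regret guarantee to an anytime one also appears in [17]. These papers do not consider observations of a compatible population.

## 7 Conclusion

For a fixed game, observations of a socially intelligent population improve the minimax loss at only finitely many exponential scales. These scales are set by how much entropy the population can afford before it must act on private information.

The result is asymptotic and assumes a prior with product support. It does not describe the transition at a threshold, the finitely many irregular tolerances, or the regime in which $n$ is comparable to $T$. Our hard populations use very large password tables. Polynomial sample bounds that improve on zero-shot play must therefore assume more than consistency and compatibility, for example a limit on the complexity of conventions.

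## References

[1] R. Loftin, S. Bandyopadhyay, M. M. Çelikok. On the complexity of learning to cooperate with populations of socially rational agents. arXiv:2407.00419, 2024. Conference version in *AAMAS*, 233–241, 2025.

[2] N. Cesa-Bianchi, G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[3] R. Powers, Y. Shoham. New criteria and a new algorithm for learning in multi-agent systems. *NIPS*, 2004.

[4] A. Robson. Efficiency in evolutionary games: Darwin, Nash and the secret handshake. *J. Theoretical Biology*, 1990.

[5] R. Loftin, F. Oliehoek. On the impossibility of learning to cooperate with adaptive partner strategies in repeated games. *ICML*, 2022.

[6] N. Rajaraman, L. Yang, J. Jiao, K. Ramchandran. Toward the fundamental limits of imitation learning. *NeurIPS*, 2020.

[7] R. Aumann, M. Maschler. *Repeated Games with Incomplete Information*. MIT Press, 1995.

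[8] A. Neyman, D. Okada. Repeated games with bounded entropy. *Games and Economic Behavior*, 2000.

[9] O. Gossner, N. Vieille. How to play with a biased coin? *Games and Economic Behavior*, 2002.

[10] C. Shannon. A mathematical theory of communication. *Bell System Technical Journal*, 1948.

[11] N. Krasovskii, A. Subbotin. *Game-Theoretical Control Problems*. Springer, 1988.

[12] N. Vieille. Weak approachability. *Mathematics of Operations Research*, 1992.

[13] P. Cardaliaguet. Differential games with asymmetric information. *SIAM J. Control and Optimization*, 2007.

[14] W. Brown, J. Schneider, K. Vodrahalli. Is learning in games good for the learners? *NeurIPS*, 2023.

[15] K. Okumura. Robust learning with private information. arXiv:2505.05341, 2025.

[16] Y. Zhang, Y.-A. Ma, E. Mazumdar. Learning to steer learners in games. arXiv:2502.20770, 2025.

[17] B. H. Zhang, T. Lin, Y. Chen, T. Sandholm. Learning a game by paying the agents. arXiv:2503.01976, 2025.

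[18] D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific J. Mathematics*, 1956.

## A Proofs for Section 3

### A.1 Proof of Lemma 3.2

Shrinking $S$ removes constraints. Singletons have infinite capacity because $\mathcal P(\boldsymbol\theta)\subseteq A_\epsilon(\boldsymbol\theta)$.

Let $\omega$ be uniform on action pairs. Then $(\epsilon\omega,2\epsilon\ln N)\in\mathcal E$. The matrix $\epsilon\omega$ is completable for every joint type, since $\epsilon\omega+(1-\epsilon)\sigma$ is acceptable for any PONE $\sigma$. Hence every capacity is at least $2\epsilon\ln N$.

The only point of $\mathcal E$ with $w\ge2\ln N$ is $(\omega,2\ln N)$. A completable matrix of mass one is itself acceptable, so if this point is feasible the capacity is infinite. ∎

### A.2 Proof of Lemma 3.4

**Transferring play between horizons.** Consider an intermediary who takes seat 2 in an *outer* game of length $L$, and seat 1 in an *inner* game of length $T'$. Let $B=\lfloor\sqrt{\min(L,T')}\rfloor$. Split each game into $B$ equal blocks, followed by fewer than $B$ stages in which the intermediary plays action 1.

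Let $z_j,z'_j$ be the empirical distributions of the $j$th outer and inner blocks, and put $D_j=\sum_{i\le j}(z_i-z'_i)$. Before block $j$, the intermediary solves the zero-sum matrix game $D_{j-1}$, with the row player maximizing. Let $x,y$ be optimal strategies and $v$ the value. The intermediary plays $y$ independently throughout outer block $j$, then $x$ throughout inner block $j$.

Whatever its opponents do, conditionally on the earlier blocks,

$$\mathbb E\langle D_{j-1},z_j\rangle\le v\le\mathbb E\langle D_{j-1},z'_j\rangle.$$

Since $\|z_j-z'_j\|_2^2\le2$, expanding the square gives $\mathbb E\|D_B\|_2^2\le2B$. Including the leftover stages,

$$\mathbb E\,\|Z_L/L-Z'_{T'}/T'\|_1\le N\sqrt{2/B}+4/B.\tag{4}$$

The intermediary uses no information about types.

**Comparing values.** Take two sequences $(T_k,\epsilon_k,\delta_k)$ and $(T'_k,\epsilon'_k,\delta'_k)$ as in the lemma, with values $W_k$ and $W'_k$. Let $\psi'$ be an optimal partner strategy in the primed game, and fix $\gamma\in(0,1)$. Define a partner for the unprimed game as follows.

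- With probability $\gamma$, it replies $\{\theta_2\}$ and plays MW.
- Otherwise it replies as $\psi'$ does. For $L=\lfloor(1-\gamma)T_k\rfloor$ stages it acts as the intermediary, simulating $\psi'$ in the inner game. It then plays MW.

In the second branch, the AI and the intermediary together form an AI strategy for the primed game. By (4), the partner's outer regret is at most $(1-\gamma)\epsilon'_kT_k+o(T_k)$, except with probability $\delta'_k+o(1)$. This regret is below $\epsilon_kT_k$ for large $k$. Both failure probabilities in Definition 3.3 are therefore at most $(1-\gamma)\delta'_k+o(1)\le\delta_k$, and the new partner is admissible.

By (4) again, the expected loss in the second branch is at least $W'_k-2\gamma-o(1)$. Hence $W_k\ge W'_k-4\gamma-o(1)$. Letting $\gamma\to0$ and exchanging the two sequences gives $W_k-W'_k\to0$. The sequences were arbitrary, so this also applies to any two subsequences. All of them therefore converge to one limit. ∎

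### A.3 Proof of Theorem 3.5

Choose $\gamma\in(0,1)$ so small that every threshold $c>r$ satisfies $(1-\gamma)c>r$, and every infinite capacity with $\theta'\in\Theta_1$, $S\subseteq\Theta_2$ remains infinite at tolerance $(1-\gamma)\epsilon$.

**Masks.** A *mask* is a fixed finite sequence of pairs $(x_t,y_t)$, played with independent randomization. The *likelihood* of an outcome is $\prod_tx_t(a_t)y_t(b_t)$. An outcome is *rare* if its likelihood is at most $1/K$.

Let $\theta'\in\Theta_1$, and let $S$ be a member of $F_r(\theta')$ or a singleton in $\Theta$. We define a mask for $(\theta',S)$. For each $\theta\in S$ we also define a deterministic *completion* and a PONE $\sigma_\theta$.

*Finite capacity.* Here $r<c(\theta',S)$. Write a maximizer in Definition 3.1 as a finite sum

$$(\zeta,w)=\sum_i\alpha_i\big(x_i\otimes y_i,\ H(x_i)+H(y_i)\big),\qquad\alpha_i\ge0,\quad\sum_i\alpha_i\le1.$$

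The mask plays $(x_i,y_i)$ for $\lfloor(1-\gamma)\alpha_in\rfloor$ stages. For $\theta\in S$, choose $z^\theta\ge\zeta$ in $A_\epsilon(\theta',\theta)$, with witness $\sigma_\theta$. The completion plays each pair $(a,b)$ exactly $\lfloor(1-\gamma)n(z^\theta-\zeta)_{ab}\rfloor$ times, in a fixed order.

*Infinite capacity.* Choose a $z$ that lies in $A_{(1-\gamma)\epsilon}(\theta',\theta)$ for all $\theta\in S$, with witnesses $\sigma_\theta$. Fix an infinite sequence of action pairs whose frequencies converge to $z$. At each stage of the mask, each agent follows this sequence, except that with probability $\gamma\epsilon/4$ it plays uniformly. Each stage then has the same entropy $h_0>0$. The mask has length $L=n+\lceil2\ln K/h_0\rceil$, and the completions are empty.

Every distribution $p$ on action pairs satisfies

$$\sum_{a,b}p_{ab}\ln^2p_{ab}\le N^2.\tag{5}$$

So the negative log-likelihood of a mask has variance at most $N^2$ times its length. Its mean exceeds $\ln K$ by $\Omega(n)$ in the first case, and by at least $h_0L/2$ in the second. By Chebyshev's inequality, a correctly played mask is rare with probability $1-o(1)$.

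**The agent.** Fix a constant $d$ such that words in $[N]^d$ can encode types and subsets of $\Theta$, with every word decoding to something. While one agent sends a word, the other plays action 1. Put

$$M=n+\lceil\ln K\rceil,\qquad k=\lceil\sqrt M\rceil,\qquad q=\lceil\sqrt n\rceil.$$

Let $m$ be $3d+k+q$ plus the largest combined length of a mask and a completion. Then $m=O(n+\ln K)=o(T)$.

Let $\beta\to0$, with $\beta\ge m/T$, be a sequence specified below. Let $\psi$ be an optimal partner strategy for $W_{T-m}(F_r;\epsilon-\beta,\delta-\beta)$. Given $(\theta',\theta_2)$, it draws a hint and a continuation strategy. For each table $f$ from histories to $[N]^q$, define an agent $\pi_f$ by the following protocol.

1. Agent 1 sends its type. Let $\theta'$ be the decoded message.
2. Agent 2 draws a hint $S$ and a continuation from $\psi(\theta',\theta_2)$, and sends $S$. If $\theta'\notin\Theta_1$, it calls $\psi$ with a fixed $\theta^\circ\in\Theta_1$ instead. If $\theta_2\notin\Theta_2$, it uses $S=\{\theta_2\}$ and MW.
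3. If $\theta'\in\Theta_1$, the agents play the mask for $(\theta',S)$, and agent 2 then sends a uniformly random *challenge* in $[N]^k$. (If no mask is defined for the set it heard, agent 1 switches to MW.)
4. Agent 1 sends the *password* $f(h)$, where $h$ is the history so far. Agent 2 *accepts* if the password is correct and the mask, if there was one, was rare.
5. If it rejects, agent 2 plays action 1 through stage $m$. It then follows the continuation drawn in step 2.
6. If it accepts, agent 2 sends $\theta_2$. The agents play the completion, and then $\sigma_{\theta_2}$ at every stage. If $\theta'\notin\Theta_1$ or $\theta_2\notin S$, they skip the completion and use a fixed PONE of $(\theta',\theta_2)$.

Agent 1 always proceeds as though it was accepted. From stage $m$ onwards, an agent following step 6 switches permanently to MW as soon as its own regret exceeds $\epsilon T/2$.

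**Compatibility.** Condition on the joint type and on a hint $S\ni\theta_2$. The hint contains $\theta_2$ with probability at least $1-\delta+\beta$. Consider the idealized self-play in which agent 2 always accepts and nobody switches. Let $\sigma$ be the PONE used in step 6.

At most $3d+k+q$ stages carry words. Uniformly over $t\ge n$, only $o(t)$ of the first $t$ stages do so:

- for finite capacity, $r<\infty$ and so $k=O(\sqrt n)$;
- for infinite capacity, only $2d$ such stages precede the end of the mask, and $k+q=o(L)$;
- when there is no mask, there is no challenge.

The actions in all other stages are independent across stages. Consider the contribution of these other stages to the shortfall $t\,u_i(\sigma;\theta_i)-u_i(Z_t;\theta_i)$, for $t\ge n$. Equilibrium stages contribute zero in expectation.

For finite capacity, the mask and completion end before stage $n$ and have expected counts $(1-\gamma)nz^{\theta_2}+O(1)$. They contribute at most $(1-\gamma)\epsilon n+O(1)$. For infinite capacity, the first $j$ mask stages contribute at most $(1-\gamma)\epsilon j+\gamma\epsilon j/2+o(j)$.

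In every case the expected shortfall is at most $(1-\gamma/2)\epsilon t+o(t)$. Hoeffding's inequality and a union bound over $t\ge n$ show that, with probability $1-o(1)$, both shortfalls are at most $\epsilon t$ for all $n\le t\le T$.

In equilibrium stages, the gain from any fixed deviation has nonpositive mean. The same inequalities show that both regrets stay below $m+\epsilon T/4<\epsilon T/2$ with probability $1-o(1)$. The mask is rare with probability $1-o(1)$. Hence real and idealized play agree with probability $1-o(1)$, and the compatibility claimed in the theorem fails with probability at most $\delta-\beta+o(1)$.

**Consistency.** Fix any opponent, who may know $f$. In seat 1, or in seat 2 after accepting, the agent's regret is at most $\epsilon T/2+1$ until it switches. MW then adds $o(T)$ with probability $1-o(1)$.

After a rejection, total regret above $\epsilon T$ requires regret above $(\epsilon-\beta)(T-m)$ in the last $T-m$ stages. Up to stage $m$, a rejecting agent has used its type and its draw from $\psi$ only through $S$. An AI in the hint game can therefore simulate those stages and then continue as the opponent would, playing arbitrarily if the simulation ends in acceptance. By admissibility, rejection followed by such regret has probability at most $\delta-\beta$. For $\theta_2\notin\Theta_2$ the continuation is MW, and this probability is $o(1)$.

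The $o(1)$ terms in the compatibility and consistency bounds do not depend on $f$, $\psi$ or $\beta$. Choose $\beta\to0$ larger than their sum and than $m/T$. Then every $\pi_f$ has the required properties.

**The AI is almost never accepted.** Fix an AI and draw $f$ uniformly. Consider the histories $\xi$ that end with a complete, rare mask. An observed episode begins with $\xi$ with probability $p_\xi\le1/K$, and $\sum_\xi p_\xi\le1$. The probability that some such $\xi$ begins at least $M$ episodes is at most

$$\sum_\xi\frac{(Kp_\xi)^M}{M!}\le\frac K{M!}\le e^{-n}$$

for large $n$. Outside this event, if the AI's mask is rare, the fresh challenge leads to a history in the data with probability at most $MN^{-k}$. If the AI announces $\theta'\notin\Theta_1$, its history is never in the data.

Given the data, the entries of $f$ not used in them are independent and uniform. The AI's episode does not depend on these entries until its password is checked. Thus

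$$\Pr[\text{accept}]\le e^{-n}+MN^{-k}+N^{-q}=o(1).$$

**Reduction to the hint game.** Build a strategy for the hint game as follows. It draws $f$, generates $K$ episodes of $\pi_f$, and runs the given AI on them. It announces the decoded $\theta'$, or $\theta^\circ$ if $\theta'\notin\Theta_1$. On receiving $S$, it simulates a rejecting partner through stage $m$. It then lets the AI play the $T-m$ stages of the hint game.

Against $\psi$, this strategy has expected loss at least $W_{T-m}(F_r;\epsilon-\beta,\delta-\beta)$. Its simulated episode can be coupled to agree with the real one unless the AI is accepted. Including the first $m$ stages changes the loss by at most $2m/T$. By Lemma 3.4, the AI's loss averaged over $f$ is at least $W(F_r)-o(1)$, uniformly over AIs. Some fixed $f$ does at least as well as the average. ∎

## B Proofs for Section 4

### B.1 Proof of Lemma 4.1

Represent $\rho$ by a behavioral strategy in each seat. Let $p$ be the law of self-play under $(\theta',\theta_2)$, and let $x_t,y_t$ be the mixed actions it prescribes after $h_{t-1}$. For the analysis, extend the imitation by letting agent 1 sample from $x_t$ once it has stopped.

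Batch $t$ is independent of $h_{t-1}$ and of the earlier batches. The choice of an episode from it depends only on types and on prefixes of length $t-1$. The copied action therefore has conditional law $x_t$. It follows that the extended history $h_n$ has law exactly $p$.

By compatibility, $Z_n/n\in A_\epsilon(\theta',\theta_2)$ with probability at least $1-\delta$. Since $Z_{t^*}\le Z_n$, this event implies $\theta_2\in S$.

It remains to show that $S\in F_r(\theta')$ with probability $1-o(1)$. This is automatic if no threshold is below $r$. It also holds if $t^*=n$, since $Z_n/n$ is then acceptable for every type in $S$. Otherwise, fix a finite $r'<r$ larger than every threshold below $r$.

First, by independence of the batches,

$$\Pr\big[t^*<n,\ p(h_{t^*})\ge e^{-r'n}\big]\le n\exp\big(-\mu(\theta',\theta_2)\lfloor K/n\rfloor e^{-r'n}\big)=o(1).\tag{6}$$

Second, under $p$ the process

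$$\big(Z_t,\,-\ln p(h_t)\big)-\sum_{j\le t}\big(x_j\otimes y_j,\ H(x_j)+H(y_j)\big)$$

is a martingale. By (5), each coordinate has increments of conditional variance at most $N^2$. By Doob's maximal inequality, all coordinates stay within $n^{3/4}$ of zero for all $t\le n$, with probability $1-O(n^{-1/2})$. The subtracted sum, divided by $n$, lies in $\mathcal E$. So with probability $1-o(1)$, the point

$$X=\big(Z_{t^*}/n,\ -\ln p(h_{t^*})/n\big)$$

is within $O(n^{-1/4})$ of $\mathcal E$.

Now let $S_0\subseteq\Theta_2$ lie outside $F_r(\theta')$, so that $c(\theta',S_0)<r'$. The closed set

$$\{(\zeta,w):w\ge r',\ \zeta\text{ is completable for }(\theta',\theta)\text{ for all }\theta\in S_0\}$$

is disjoint from the compact set $\mathcal E$. It is therefore at a positive distance from $\mathcal E$, independent of $n$ and $\rho$. If $t^*<n$, $S=S_0$ and the event in (6) does not occur, then $X$ belongs to this set. Hence $\Pr[S=S_0]=o(1)$. There are finitely many choices of $S_0$. ∎

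### B.2 Proof of Theorem 4.2

Let $\epsilon'=(\epsilon T+n)/(T-n)$, and let $\delta'=\delta+o(1)\ge\delta$ be the failure bound from Lemma 4.1. The AI uses an optimal strategy for $W_{T-n}(F_r;\epsilon',\delta')$. It imitates the announced type $\theta'$, and plays action 1 from the stopping time through stage $n$. It takes the output $S$ as its hint, replacing it by $\emptyset$ if $S\notin F_r(\theta')$. It then follows the optimal strategy for the remaining $T-n$ stages.

For each $(\theta',\theta_2)$, the data, the imitation and the population member together generate a hint and a continuation. Their law does not depend on $\theta_1$ or on the AI's later strategy, so they define a partner in the hint game.

This partner satisfies condition 1 by Lemma 4.1. For condition 2, imitation followed by any continuation is a randomized opponent of the member. The member's total regret is thus at most $\epsilon T$ with probability at least $1-\delta$. On that event its regret over the last $T-n$ stages is at most $\epsilon T+n$. The partner is admissible, and so

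$$\mathcal L(n,T,K)\le W_{T-n}(F_r;\epsilon',\delta')+2n/T\longrightarrow W(F_r).$$

If $r$ is below every threshold, then $\Theta_2\in F_r(\theta')$ for all $\theta'\in\Theta_1$. The AI can skip the imitation and use $S=\Theta_2$. ∎

## C Proofs for Section 5

### C.1 Proof of Theorem 5.2

**Lower bounds.** Since $F^0\subseteq F^\epsilon$, we have $U(F^0)\le U(F^\epsilon)$.

We use Blackwell's theorem [18] in the following form. Let $Q\subseteq\Delta$ be closed and convex, and suppose that for every $x$ some $y$ has $x\otimes y\in Q$. Then agent 2 can ensure $\mathbb E\operatorname{dist}(Z_T/T,Q)=O(T^{-1/2})$ against every opponent.

If $g(S)\le\epsilon$, this applies to $Q_S=\{z\in\Delta:R_2(z;\theta)\le\epsilon\text{ for all }\theta\in S\}$. Let the partner draw $S$ optimally for $U(F^\epsilon)$ and then approach $Q_S$. For large $T$, this strategy is admissible at tolerance $\epsilon+T^{-1/4}$.

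Its play depends on $\theta_2$ only through $S$. The AI's action at a uniformly random stage therefore defines a strategy in the one-shot game. At stage $t$ the partner earns at most $V(a_t,\theta_2)$. The expected loss is thus at least $U(F^\epsilon)$, and Lemma 3.4 gives $W(F)\ge U(F^\epsilon)$.

**First upper bound.** The AI follows an optimal strategy for $U(F)$ and repeats the chosen action $a$. By consistency, the partner's expected average payoff is at least $\mathbb EV(a,\theta_2)-\epsilon-\delta$. Replacing $S$ by $\{\theta_2\}$ whenever $\theta_2\notin S$ gives a legal one-shot partner, and changes $\mathbb EV$ by at most $\delta$. Hence $W(F)\le U(F)+\epsilon+2\delta$.

**Second upper bound.** We first show that an admissible partner satisfies, against every AI,

$$\Pr[\exists t\le T:\ R_2(Z_t;\theta_2)>2\epsilon T]\le\delta+o(1).\tag{7}$$

Fix $(\theta',\theta_2)$. Modify the AI so that, after the first such $t$, it samples independently from the first marginal of $Z_t/t$. The action $b'$ attaining $R_2(Z_t;\theta_2)$ is a best response to this marginal. Each later stage therefore adds a term of nonnegative conditional mean to the regret against $b'$. By the Azuma–Hoeffding inequality, the final regret exceeds $\epsilon T$ with conditional probability $1-o(1)$. Admissibility now gives (7).

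Let $\gamma$ be the least positive value of $g$ on subsets of $\Theta_2$, or $1$ if there is none. Put $C=3(1+1/\gamma)^{|\Theta_2|-1}$. We may assume $C\epsilon<1$, since $W(F)\le\mathbb E\tau\le U(F^0)+1$.

The AI announces $\theta'$ according to an optimal strategy for $U(F^0)$, and receives $S$. While $g(S)>0$, it runs the following probe, where $t$ is the current time.

1. Play a mixed action $x$ attaining $g(S)$ for $L=\lceil(t+3\epsilon T)/\gamma\rceil$ stages.
2. Delete from $S$ every $\theta$ with $R_2(Z_{t+L};\theta)>2\epsilon T$.

Let $\hat y$ be the partner's empirical action distribution during a probe. By the Azuma–Hoeffding inequality, the probe's count matrix is $L\,x\otimes\hat y+o(T)$ with probability $1-o(1)$. Some $\theta\in S$ then has total regret at least $\gamma L-t-o(T)>2\epsilon T$, and is deleted.

So with probability $1-o(1)$ there are at most $|\Theta_2|-1$ probes. Each multiplies $t+3\epsilon T$ by $1+1/\gamma$, up to rounding. They therefore end by stage $(C-3)\epsilon T+O(1)<T$.

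The final set lies in $F^0(\theta')$, because $F(\theta')$ is closed under subsets. By condition 1 and (7), it contains $\theta_2$ except with probability $2\delta+o(1)$. Its law depends only on $(\theta',\theta_2)$.

The AI chooses the one-shot action $a$ for this set and repeats it. By consistency, the partner's expected average payoff is at least $\mathbb EV(a,\theta_2)-(C-2)\epsilon-\delta-o(1)$. Replacing the final set by $\{\theta_2\}$ on the exceptional events gives a legal partner for $U(F^0)$. Hence $W(F)\le U(F^0)+C\epsilon+3\delta$. ∎

### C.2 Proof of Theorem 5.3

**(a)** Client $j$'s shortfall at $(a,b)$ is

$$\kappa_j(a,b)=(1-\eta)\mathbf 1[a\ne j]+\eta\mathbf 1[b\ne j].$$

The helper's constraint is vacuous because $\eta\le\epsilon$. So $A_\epsilon(0,j)=\{z\in\Delta:\langle z,\kappa_j\rangle\le\epsilon\}$. Since $\kappa_j(j,j)=0$, a nonnegative $\zeta$ of mass at most one is completable exactly when $\langle\zeta,\kappa_j\rangle\le\epsilon$.

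Let $|S|=s\ge2$, and let $\bar\kappa$ be the average of $\kappa_j$ over $j\in S$. Then

$$\bar\kappa(a,b)=1-\frac{(1-\eta)\mathbf 1[a\in S]+\eta\mathbf 1[b\in S]}{s}\ge\frac12>\epsilon.$$

Hence $c(0,S)$ is finite. Only sets of size at most one have infinite capacity, so $\epsilon$ is regular.

The sum $\sum_{a,b}e^{-\lambda\bar\kappa(a,b)}$ decreases strictly from $N^2$ to $0$ as $\lambda$ grows. It equals one exactly when (3) holds. Thus $\lambda_s$ is well defined, and $p=e^{-\lambda_s\bar\kappa}$ is a probability distribution.

Gibbs' inequality gives $H(z)\le\lambda_s\langle z,\bar\kappa\rangle$ for every $z\in\Delta$. Every feasible $(\zeta,w)$ therefore has $w\le\lambda_s\langle\zeta,\bar\kappa\rangle\le\epsilon\lambda_s$.

Conversely, $p$ is a product distribution, and by symmetry $\langle p,\kappa_j\rangle=\langle p,\bar\kappa\rangle$ for all $j\in S$. Put $\alpha=\epsilon/\langle p,\bar\kappa\rangle<1$. The point $(\alpha p,\alpha H(p))$ is feasible, and $\alpha H(p)=\epsilon\lambda_s$. So $c(0,S)=\epsilon\lambda_s$.

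For $v>0$, the function $s(e^{v/s}-1)$ is strictly decreasing in $s$. Hence $\lambda_s$ is strictly decreasing too. For $\epsilon\lambda_{s+1}<r<\epsilon\lambda_s$, the permitted hints are exactly the sets of size at most $s$.

The one-shot loss is $(1-\eta)\mathbf 1[a\ne\theta_2]$. The AI can guess uniformly within the hint, and the partner can send a uniformly random $s$-set containing its type. These strategies show that $U(F_r)=(1-\eta)(1-1/s)$. Finally, $g(S)\le\eta\le\epsilon$ for every $S$, so $F_r^\epsilon=F_r$. Theorem 5.2 completes the proof of (a).

**(b)** Now $\Theta_2=\{0\}$, so there are no thresholds and $\epsilon$ is regular. The helper's regret never exceeds $\eta T\le\epsilon T$. It is therefore admissible for the helper to reply $\{0\}$ and play uniformly at random. This holds the AI's expected payoff to at most $\eta+(1-\eta)/N$, so $W(F_r)\ge(1-\eta)(1-1/N)$ for every $r\in[0,\infty]$.

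Any subsequence has a further subsequence along which $\ln K/n$ converges in $[0,\infty]$. Applying Theorem 3.5 along it proves (b). ∎
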